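# Variable Selection in Varying Coefficient Quantile Regression: How Much Must the Initial Estimator Tell the Penalty?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step group SCAD estimator of Noh, Chung and Van Keilegom minimizes the check loss plus a convex penalty chosen by an initial estimator. Asymptotically the choice is among $2^p$ penalties, one bit for each of the $p$ covariates. We show that this number of bits has the right order. Let $p$ be large and fixed, and let the sample size tend to infinity. For every $a<1$ there is a $c>0$ such that any estimator choosing among $2^{cp}$ convex penalties, listed without the responses, fails on some sequence of models with bounded and nearly orthogonal covariates. With limiting probability at least $1-2^{-cp}$, it selects an irrelevant covariate or its error exceeds $\exp(p^a)$ times the optimal rate. The same holds in linear quantile regression with a fixed design distribution. In the varying coefficient model, under standard conditions, $p$ bits give consistent selection with a factor $O(p)$, and zero bits give it with a factor $e^{O(p)}$.

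## 1 Introduction

Varying coefficient (VC) models in quantile regression let the effect of each covariate on a conditional quantile change with an index variable. Noh, Chung and Van Keilegom [12] select covariates in such models in two stages. An unpenalized spline fit determines one weight per covariate, and a second order cone program with these weights gives the final estimate. They show that the result is selection consistent and converges at the univariate optimal rate. They also observe in simulations that its performance depends noticeably on the initial fit. The same two-stage structure underlies the adaptive LASSO [20], one-step SCAD [21, 5] and the weighted group LASSO of Honda et al. [6].

Several results explain why some adaptation is useful. The LASSO needs an irrepresentable condition to select consistently [19, 20], and so do geometrically decomposable penalties [9], whereas nonconvex penalties do not [10]. Zhang et al. [18] gave prediction lower bounds for coordinate-separable penalties on ill-conditioned designs. Bellec [1] bounded from below the prediction error of seminorm penalties, allowing a data-driven scalar tuning parameter. Celentano and Montanari [2] separated convex penalties from the Bayes risk in proportional asymptotics. These bounds do not address a general convex penalty whose shape is chosen after seeing the responses, and they leave open how much adaptation is needed. A few extra tuning parameters, or an estimate of the model size, might conceivably replace the $p$ weights.

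In this paper, we show that they cannot. We allow any list of convex penalties, tailored to the observed design and possibly randomized, and any rule for choosing from it. For large fixed $p$ and any $a<1$, a list of length $2^{cp}$ still forces, in the worst case, false selections or an error inflated by $\exp(p^a)$. Here $c>0$ depends on $a$ and on how close to orthogonal the design is required to be. We complement this with upper bounds in the VC model. A single penalty achieves a factor $e^{O(p)}$, and the $2^p$ penalties of [12] achieve $O(p)$. For nearly orthogonal designs, a small constant fraction of $p$ bits also achieves $O(p)$. To our knowledge, no lower bound of this kind was available for adaptively chosen convex penalties.

Section 2 defines the class of estimators, and Section 3 describes three of its members. The main results are stated in Section 4, and their limits are discussed in Section 5. The Appendix contains the proofs.

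## 2 Methodology

### 2.1 Varying coefficient model

We observe an i.i.d. sample from

$$Y_i=\sum_{k=0}^pX_i^{(k)}\alpha_k(U_i)+e_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $X^{(0)}\equiv1$, $U\in[0,1]$, and the error has $\tau$th quantile zero. Let $S=\{k\ge1:\alpha_k\ne0\}$, and define $\hat S$ in the same way for an estimator $\hat{\boldsymbol\alpha}$. We write $\|\boldsymbol\alpha\|^2=\sum_{k=0}^p\|\alpha_k\|_{L_2}^2$.

Let $V$ be the space of functions $h=\sum_kX^{(k)}h_k(U)$, where each $h_k$ is a spline of degree $d$ with $b_n$ equally spaced interior knots. The spline space has dimension $q=b_n+d+1$. We call this the *spline case*. In the *linear case*, all $\alpha_k$ and $h_k$ are constants and $q=1$. In both cases we put

$$\epsilon_n=(q/n)^{1/2}.$$

For $T\subset\{1,\dots,p\}$, let $V_T$ consist of the $h\in V$ with $h_k=0$ for $k\notin T\cup\{0\}$. The empirical inner product is $\langle\cdot,\cdot\rangle_n$, and $\Pi$ and $\Pi_T$ are the empirical projections onto $V$ and $V_T$. The loss is

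$$\mathcal L_n(h)=\frac1n\sum_{i=1}^n\rho\big(Y_i-h(U_i,\mathbf X_i)\big),\qquad\rho(t)=t\,(\tau-I(t<0)).$$

A *score at $h$* is a vector $\psi\in\mathbb R^n$ with $\psi_i\in\partial\rho(Y_i-h(U_i,\mathbf X_i))$ for all $i$.

### 2.2 Regularized estimation with a list of penalties

**Definition 2.1** A *$B$-bit estimator* has three steps.

1. It draws up a list of at most $2^B$ proper convex functions $\Omega:V\to(-\infty,\infty]$. The list may depend on $n$, on the design $(U_i,\mathbf X_i)_{i\le n}$, on the distributions of the design and the error, and on independent randomization. It may not depend on the responses or on $\boldsymbol\alpha$.
2. By an arbitrary rule, which may use the responses, it chooses one $\Omega$ from the list and a multiplier $\lambda\in[1,2]$.
3. It returns a minimizer $\hat h=\sum_kX^{(k)}\hat\alpha_k(U)$ of $\mathcal L_n+\lambda\Omega$.

The penalties need not be separable, symmetric, homogeneous or efficiently computable. For example, consider a convex penalty with $t$ shape parameters, each on a grid of size $K$, and an overall multiplier anywhere in $[\lambda_0,2^R\lambda_0]$, where $R$ is a positive integer. However these are tuned, the result is a $B$-bit estimator with $B=t\log_2K+\log_2R$.

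## 3 Three Estimators

### 3.1 One-step group SCAD

Let $\boldsymbol\gamma_k$ be the B-spline coefficient vector of $h_k$, and let $\tilde{\boldsymbol\gamma}_k$ be its unpenalized estimate. In our normalization, the penalty of [12] is $\frac12\sum_{k\ge1}\nu_k\|\boldsymbol\gamma_k\|_2$. Here $\nu_k=p'_{\lambda_n}(\|\tilde{\boldsymbol\gamma}_k\|_2)$, $p_\lambda$ is the SCAD function, $\lambda_n\to0$ and $\lambda_n/(n^{-1/2}b_n)\to\infty$. Replacing every $\nu_k<\lambda_n$ by zero gives a $p$-bit estimator. We will see that, with probability tending to one, this rounding changes nothing.

### 3.2 Group LASSO with a short exclusion list

Instead of the whole model, the first stage can report only the mistakes that the group LASSO would make. Let $\tilde S$ be the model selected in Section 3.1. Minimize $\mathcal L_n(h)+\Lambda_1\epsilon_n\sum_{k\ge1}\|h_k\|_n$ over $V_{\tilde S}$, and let $\psi$ be a score that certifies optimality. Put

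$$N_k(\psi)=\sup\{\langle\psi,X^{(k)}h_k\rangle_n:\|h_k\|_n\le1\},\qquad F=\{k\ge1:k\notin\tilde S,\ N_k(\psi)\ge\Lambda_1\epsilon_n\}.$$

If $|F|>\vartheta p$, replace $F$ by the empty set. The final penalty is $\Lambda_1\epsilon_n\sum_{k\ge1}\|h_k\|_n$ when $h_k=0$ for all $k\in F$, and $+\infty$ otherwise. For $\vartheta\le1/2$ this uses $H(\vartheta)p$ bits, where $H$ is the binary entropy.

### 3.3 A penalty that ignores the responses

The latent group LASSO of Jacob et al. [7], with one group for each submodel, gives a zero-bit estimator. For $0<\eta_0<1$, we use

$$\Omega(h)=\Lambda_2\epsilon_n\min\Big\{\sum_T(1-\eta_0^{|T|})^{1/2}\|h^T\|_n:\ h=\sum_Th^T,\ h^T\in V_T\Big\}.$$

The estimator solves a single second order cone program, with up to $2^p$ cones.

## 4 Asymptotic Properties

As in [12], $p$ is fixed while $n\to\infty$. Fix $r>1/2$, $\kappa>1$, a degree $d\ge r-1$, and a sequence $b_n$ of exact order $n^{1/(2r+1)}$. None of these depends on $p$. In the spline case, $\epsilon_n$ and $b_n^{-r}$ then have the optimal order $n^{-r/(2r+1)}$. The design distribution and the coefficients may change with $n$, subject to the following assumptions.

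(A1) Each $\alpha_k$ lies in the unit ball of the Hölder space of order $r$ on $[0,1]$.

(A2) The conditional density of $U$ given $\mathbf X$ lies in $[1/2,2]$.

(A3) For $k\ge1$, $\mathrm E(X^{(k)}|U)=0$ and $|X^{(k)}|\le2$. The eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top|U)$ lie in $[1/\kappa,\kappa]$.

(A4) The error is independent of $(U,\mathbf X)$. It has a fixed density $f$ that is continuous at zero, with $f_0=f(0)>0$.

(A5) $\liminf_n\min_{k\in S}\|\alpha_k\|_{L_2}>0$.

Assumptions (A1)–(A4) are those of [12] with explicit constants, except that [12] takes $r>3/2$. Assumption (A5) is automatic for fixed coefficients.

**Theorem 4.1** *Let $0<a<1$, and let $f$ be any density as in (A4). There is a $c=c(a,\kappa)>0$ such that the following holds for all sufficiently large $p$, in both the spline case and the linear case. There are finite families $\mathcal M_n$ of models satisfying (A1)–(A5) uniformly, such that every $B$-bit estimator with $B\le cp$ has*

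$$\limsup_{n\to\infty}\ \min_{P\in\mathcal M_n}P\Big(\hat S\subset S\ \text{ and }\ \|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|\le\exp(p^a)\,\epsilon_n\Big)\le2^{-cp}.\tag{4.1}$$

*The models in $\mathcal M_n$ share one design distribution. In the linear case, $\mathcal M_n$ does not depend on $n$.*

We say that an estimator *attains the constant $D$* if

$$P\big(\hat S=S,\ \|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|\le D\epsilon_n\big)\to1$$

along every sequence of models satisfying (A1)–(A5).

**Theorem 4.2** *In the spline case there is a constant $C$, not depending on $p$, such that:*

*(a) the $p$-bit estimator of Section 3.1, and the original estimator of [12], attain the constant $Cp$;*

*(b) if $\vartheta=(\kappa^4-1)^2\le1/2$, the $H(\vartheta)p$-bit estimator of Section 3.2 attains the constant $Cp$ for a suitable $\Lambda_1$;*

*(c) the zero-bit estimator of Section 3.3 attains the constant $e^{Cp}$ for suitable $\Lambda_2$ and $\eta_0$.*

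Thus, in the spline case, the number of bits needed for a constant polynomial in $p$ has exact order $p$. With $o(p)$ bits, the best constant is $\exp(p^{1-o(1)})$, as it is with none. Part (b) shows that the $p$ bits of [12] can be reduced by a constant factor when $\kappa$ is near one. It also shows that $c$ must tend to zero as $\kappa\downarrow1$.

The idea behind Theorem 4.1 is as follows. A penalty that holds irrelevant coefficients at zero against a perturbation must increase in the directions orthogonal to the true submodel. We arrange the covariates in blocks of constant size, and each block carries long paths of such orthogonal moves. If the penalty works on all these paths, its slope in the block is at least twice its slope in the blocks linked to it. A few bits suffice to break one chain of doublings. We therefore link the blocks along a depth-robust graph [4, 14], in which long paths survive the deletion of a constant fraction of the vertices. An entropy argument shows that $cp$ bits can break only a small fraction of the blocks.

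The proof never uses how the penalty is chosen from the list, so (4.1) holds even if the choice is made by an oracle that knows $\boldsymbol\alpha$. It also applies to the squared loss when the errors have mean zero and finite positive variance. In that case the expansion (6.9) below is exact, with $\psi^0=e$ and $f_0=1$, and $\mathrm{Var}(e)$ replaces $\tau(1-\tau)$.

## 5 Conclusion and Future Work

Among estimators that minimize the check loss plus a convex penalty, the information passed by the initial estimator in [12] has optimal order in the worst case. Estimators that modify the loss [8], or report a thresholded minimizer, are outside the scope of this statement.

The lower bound is asymptotic and its constant $c$ is very small. The hard coefficients have widely different magnitudes, so the sample size at which the bound takes effect grows quickly with $p$. In the spline case the hard models change with $n$, and the perturbation is the spline approximation error. In the linear case the models are fixed, and the perturbation is sampling noise.

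We do not know whether $\exp(p^a)$ can be replaced by $\exp(cp)$. By the depth reduction of Valiant [15], a better graph of bounded degree would not achieve this. The exact number of bits per covariate, as a function of $\kappa$, also remains open.

## Appendix

We need four lemmas. The first is essentially due to Schnitger [14]. We include a proof, which uses edges at all dyadic scales in the spirit of [4].

**Lemma 6.1** *For $0<a<1$ there are an integer $d_0$ and an $\eta>0$ with the following property. For every power of two $L\ge2$, there is a directed graph on $\{1,\dots,L\}$ with degrees at most $d_0$, whose edges $j\to j'$ satisfy $j<j'$. After the deletion of any set of at most $\eta L$ vertices, it still contains a directed path with more than $L^a$ vertices.*

**Proof of Lemma 6.1.** Identify the vertices with $\{0,1\}^k$ in lexicographic order. To draw a random edge $v^0\to v^1$, choose $i\in\{1,\dots,k\}$ and $u\in\{0,1\}^{i-1}$ uniformly. Then let $v^0,v^1$ be independent uniform extensions of $u0$ and $u1$. Each vertex is an endpoint with probability $2/L$.

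Let $t$ label the vertices by integers in $[1,L^a]$. Call an edge *bad* if $t(v^0)\ge t(v^1)$. Let $\delta$ be the probability of a bad edge, and $\delta_u$ this probability given $u$. If $\delta_u<1$, take the least integer $t_u$ with $P(t(v^0)>t_u|u)\le\sqrt{\delta_u}$. Then $P(t(v^0)\ge t_u|u)>\sqrt{\delta_u}$, so independence gives $P(t(v^1)\le t_u|u)\le\sqrt{\delta_u}$.

Hence the $i$th bit of a uniform vertex can be guessed from its label and its earlier bits, with an error probability whose average $\bar\varepsilon$ over $i$ is at most $\sqrt\delta$. The entropy of the vertex given its label is at least $(1-a)k$ bits. By Fano's inequality and concavity, $H(\bar\varepsilon)\ge1-a$. Thus $\delta\ge\delta_0$ for some $\delta_0=\delta_0(a)>0$.

Now draw $CL$ independent edges. Badness is a homogeneous linear inequality in $t\in\mathbb R^L$, so the sets of bad edges form a class of Vapnik–Chervonenkis dimension at most $L$. The expected maximal difference between their empirical and true frequencies is therefore $O(C^{-1/2})$ [16, Section 8.3]. Choose an integer $C$ that makes it at most $\delta_0/4$.

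Discard every edge that shares an endpoint with $d_0$ or more other sampled edges. The expected fraction discarded is at most $4C/d_0$, which is at most $\delta_0/4$ for large $d_0$. So some outcome has degrees at most $d_0$ and retains at least $\delta_0CL/2$ bad edges for every labeling, both counted with multiplicity.

Suppose that deleting a vertex set $F$ leaves no path with more than $L^a$ vertices. Label each remaining vertex by the number of vertices on the longest remaining path ending there, and label the vertices of $F$ by one. Every bad edge meets $F$, so $d_0|F|\ge\delta_0CL/2$. Take $\eta=\delta_0C/(4d_0)$. □

The next lemma constructs a path of orthogonal projections onto submodels. Trajectories of successive projections have been studied for other purposes, for instance in [11]. Let $m\ge8$ be a power of two, let $0<\theta\le1$, and let $H_m$ be the Sylvester–Hadamard matrix, scaled to be orthogonal. On $\mathbb R^m\times\mathbb R^m$ define

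$$G(w',w'')=(w'+\theta H_mw'',\,w''),\qquad\iota'=(m^{-1/2}\mathbf 1,0),\qquad\iota''=(0,m^{-1/2}\mathbf 1).$$

**Lemma 6.2** *Let $N=m(m+2)$ and $c_*=\theta/(2m^{3/2})$. There are points $w_0=-\iota',w_1,\dots,w_N=0$ with the following properties, where $E_k$ is the span of the rows of $G$ that annihilate $w_k$.*

*(a) $w_{k-1}-w_k\in E_k$ for $1\le k\le N$. Moreover $\iota''\in E_0$ and $E_N=\mathbb R^{2m}$.*

*(b) Put $c(0)=0$ and $c(k)=\langle\iota'',w_{k-1}-w_k\rangle$. At least a third of the $k\in\{0,\dots,N\}$ have $c(k)\ge c_*$, and at least a third have $c(k)\le-c_*$.*

**Proof of Lemma 6.2.** The path has $m$ rounds. Round $i$ starts with $w''=0$ and $w'_i=-m^{-1/2}$, and consists of three parts.

1. Add $m^{-1/2}/(1+\theta^2)$ times row $i$ of $G$. This row annihilates the new point.
2. Set the $m$ entries of $w''$ to zero, one at a time. Each move is along one of the last $m$ rows, and that row annihilates the new point.
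3. Set $w_i'$ to zero. This move is a combination of row $i$ and the last $m$ rows, all of which annihilate the new point.

The last $m$ rows annihilate $w_0$, and $G$ is invertible. This proves (a).

The moves in the second part have $c(k)=\pm\theta/\{(1+\theta^2)m^{3/2}\}$, with the signs of row $i$ of $H_m$. Each sign occurs at least $m(m-1)/2\ge(N+1)/3$ times in $H_m$, which proves (b). □

The third lemma is the main step. For a vector $\xi$, let $s(\xi)$ have entries $\mathrm{sign}(\xi_k)I(|\xi_k|\ge1)$.

**Lemma 6.3** *Let $0<a<1$ and $0<\varepsilon_0\le1/10$. There are an integer $p_1$, a finite set $\mathcal X$ and a $c_1>0$ with the following property. For every sufficiently large power of two $L$, with $p'=p_1L$, there exist*

- *a $p'\times p'$ matrix $M$ with $\|M-I\|\le\varepsilon_0$ in operator norm,*
- *vectors $z(x)\in\mathbb R^{p'}$, $x\in\mathcal X^L$, with $\|Mz(x)\|_2\le1$,*
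- *a number $\varrho>0$,*

*for which the following holds. Let $\pi$ be the law of $(x,s(\xi))$, where $x$ is uniform on $\mathcal X^L$ and $\xi\sim N(0,MM^\top)$ is independent of $x$. Suppose that each pair $(x,s)$ in a set $\mathcal A$ carries a number $\Phi(x,s)$ and a vector $g=g(x,s)$ such that*

*(i) $\|g\|_2\le D:=\exp(L^a)$;*

*(ii) $s_k(Mg)_k\ge1$ whenever $(Mz(x))_k=0$ and $s_k\ne0$;*

*(iii) $\Phi(x',s')-\Phi(x,s)\ge\langle g,z(x')-z(x)\rangle-\varrho$ for all $(x',s')\in\mathcal A$.*

*Then $\pi(\mathcal A)\le2e^{-c_1L}$.*

**Proof of Lemma 6.3.**

*Step 1: the matrix.* Take the graph of Lemma 6.1 with an exponent $a'\in(a,1)$. Choose $d_1$ with $3d_0(2/3)^{d_1}\le\eta/8$, and put $J=d_0d_1$ and $\theta=\varepsilon_0/(4\sqrt J)$. Choose a power of two $m\ge8$ with $\theta^3\sqrt m\ge16J$.

Each vertex $j$ owns $J$ *links*. For each edge $j\to j'$, exactly $d_1$ of them have target $j'$. Any remaining links have no target. We write $l^+$ for the target of link $l$, and omit terms involving $l^+$ when there is none.

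A vector $z\in\mathbb R^{p'}$ has a scalar component $z_j$ for each vertex and a component $z_l\in\mathbb R^{2m}$ for each link. *Block* $j$ consists of vertex $j$ and its links, so $p_1=1+2mJ$. We write $[1]_j$ and $[w]_l$ for vectors with a single nonzero component. Define

$$(Mz)_j=z_j+\theta\sum_{l\text{ owned by }j}\langle\iota',z_l\rangle,\qquad(Mz)_l=G(z_l+\theta z_{l^+}\iota'').$$

Each vertex is the target of at most $J$ links, so $\|M-I\|\le4\theta\sqrt J=\varepsilon_0$.

*Step 2: the points.* The set of states is

$$\mathcal X=\{\pm1\}\times\big(\{0,\dots,N\}^J\cup\{*\}\big).$$

A state $x_j=(\sigma_j,\mathbf k)$ assigns a position $k_l$ to each link of $j$, and has $\zeta_j=0$. The state $(\sigma_j,*)$ assigns position $N$ to each link, and has $\zeta_j=1$. Let $Q_k$ be the orthogonal projection onto $E_k$. Put

$$\varsigma_j=1+\theta^2\sum_{l:\,l^+=j}\|Q_{k_l}\iota''\|_2^2,\qquad o_j=\varsigma_j^{-1}\Big([1]_j-\theta\sum_{l:\,l^+=j}[Q_{k_l}\iota'']_l\Big),$$

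$$v_j=\sigma_j\Big\{(\theta J\varsigma_j+\zeta_j/\theta)\,o_j+\sum_{l\text{ owned by }j}[w_{k_l}]_l\Big\},\qquad z(x)=\sum_{j=1}^L\delta^jv_j.$$

The vector $o_j$ depends only on $x_{<j}=(x_1,\dots,x_{j-1})$ and has norm at most one. The vector $v_j$ depends only on $x_{\le j}$ and has norm at most a constant $C_1$. Choose $\delta\in(0,1/2]$, and then $\varrho>0$, so small that $\|Mz(x)\|_2\le1$ and

$$\omega:=8C_1D\delta+2\varrho\delta^{-L}\le\frac1{4JN+12}.$$

Let $\mathcal N_j$ consist of $j$ and its in-neighbors. Let $\mathcal V_j(x)$ be the span of the rows of $M$ that belong to blocks in $\mathcal N_j$ and annihilate $z(x)$. We record three facts.

First, a link $l$ owned by $j$ has $z_l=\delta^j\sigma_jw_{k_l}-\theta z_{l^+}Q_{k_l}\iota''$. Hence $z_l+\theta z_{l^+}\iota''$ is orthogonal to $E_{k_l}$, and $(Mz(x))_l$ vanishes wherever $Gw_{k_l}$ does. Taking combinations of the corresponding rows of $M$ gives

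$$[w]_l+\theta\langle w,\iota''\rangle[1]_{l^+}\in\mathcal V_j(x)\cap\mathcal V_{l^+}(x)\qquad\text{for all }w\in E_{k_l}.\tag{6.1}$$

Second, apply (6.1) with $w=\theta Q_{k_l}\iota''$ to the links with target $j$, and sum. The result is $\varsigma_j([1]_j-o_j)$, so

$$[1]_j-o_j\in\mathcal V_j(x).\tag{6.2}$$

Third, suppose that $x_j=(\sigma,\mathbf 0)$. Since $Q_0\iota''=\iota''$ is orthogonal to $\iota'$, we have $(Mz(x))_j=\delta^j\sigma(\theta J-\theta J)=0$. Together with (6.2), this gives

$$o_j+\theta\sum_{l\text{ owned by }j}[\iota']_l\in\mathcal V_j(x)\qquad\text{if }x_j=(\sigma,\mathbf 0).\tag{6.3}$$

*Step 3: most blocks see every sign pattern.* Suppose that $\pi(\mathcal A)>2e^{-c_1L}$. Let $A$ be the set of $x$ whose section $\{s:(x,s)\in\mathcal A\}$ has probability greater than $e^{-c_1L}$. Then $|A|\ge e^{-c_1L}|\mathcal X|^L$.

Call $j$ *exceptional for $x$* if some $\pm1$ pattern on the coordinates of the blocks in $\mathcal N_j$ does not occur in the section of $x$. Suppose that $j$ is not exceptional, and let $w\in\mathcal V_j(x)$. Write $w=M^\top t$, with $t$ supported on the rows that define $\mathcal V_j(x)$. Choose $s$ in the section to match the signs of $t$. By (ii),

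$$\langle g(x,s),w\rangle=\sum_kt_k(Mg)_k\ge\|t\|_1\ge\|w\|_2/2.\tag{6.4}$$

Fix $\varepsilon>0$. We claim that, for $c_1$ small and $L$ large, each $x\in A$ has at most $\varepsilon L$ exceptional vertices. Otherwise at least $\varepsilon_1L$ of them have disjoint sets $\mathcal N_j$, where $\varepsilon_1=\varepsilon/(d_0+1)^2$. Write $\xi=\xi'+\xi''$ with independent Gaussian summands and $\xi'\sim N(0,I/2)$. By the chi-squared tail bound, $\|\xi''\|_2^2\le12p'$ except with probability $e^{-L}$.

On that event, $\xi''$ has squared norm at most $24p_1/\varepsilon_1$ on at least half of the disjoint neighborhoods. Given $\xi''$, these neighborhoods show their missing patterns independently, each with probability at least some $\varepsilon_2>0$ that does not depend on $L$. The section therefore has probability at most $e^{-L}+(1-\varepsilon_2)^{\varepsilon_1L/2}$. This is below $e^{-c_1L}$ for small $c_1$ and large $L$, which proves the claim.

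*Step 4: most blocks see every state.* From now on $x$ is uniform on $A$. A *prefix at level $j$* is a possible value $u$ of $x_{<j}$. We call it

- *balanced* if $1/(2|\mathcal X|)\le P(x_j=y\,|\,u)\le2/|\mathcal X|$ for every state $y$;
- *regular* if it is balanced and every $(u,y)$ extends to an $x\in A$ for which $j$ is not exceptional;
- *sound* if it is regular and, for every edge $j\to j'$, every $(u,y)$ extends to a regular prefix at level $j'$.

By the chain rule, the expected Kullback–Leibler divergences of $P(x_j=\cdot\,|\,x_{<j})$ from the uniform law sum to at most $c_1L$. By Pinsker's inequality, an unbalanced prefix has divergence at least $1/(2|\mathcal X|^2)$. Given a balanced prefix that is not regular, $j$ is exceptional with probability at least $1/(2|\mathcal X|)$. Therefore

$$\sum_jP(x_{<j}\text{ is not regular})\le\big(2|\mathcal X|^2c_1+2|\mathcal X|\varepsilon\big)L.$$

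Given a regular prefix that is not sound, some out-neighbor has an irregular prefix with probability at least $1/(2|\mathcal X|)$. The corresponding sum for soundness is thus at most $1+2d_0|\mathcal X|$ times the bound above. Choose $\varepsilon$, and then $c_1$, so that it is at most $\eta L/4$.

Call a state $(\sigma,\mathbf k)$ *rich* at $j$ if, for every edge $j\to j'$, one link from $j$ to $j'$ has $c(k_l)\ge c_*$ and another has $c(k_l)\le-c_*$. The two starred states are not rich. By Lemma 6.2(b), the fraction of states that are not rich is at most $3d_0(2/3)^{d_1}\le\eta/8$.

Let $I_j$ indicate that $x_{<j}$ is sound and $x_j$ is rich. Then $\mathrm E\sum_j(1-I_j)\le\eta L/4+2\eta L/8=\eta L/2$. Markov's inequality and Lemma 6.1 give

$$P\big(\text{some path with }\lceil L^{a'}\rceil\text{ vertices has all }I_j=1\big)\ge1/2.\tag{6.5}$$

*Step 5: slopes are positive at regular prefixes.* For a regular prefix $u$ at level $j$, put

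$$K(u,\sigma)=\min\big\{\sigma\langle g(x,s),o_j\rangle:\ (x,s)\in\mathcal A,\ x\in A\text{ extends }(u,(\sigma,*))\big\}.$$

Put $K(u,\sigma)=0$ for other prefixes. By (i), $K\le D$.

Fix a regular $u$, and write $v(y)$ for the value of $v_j$ at $(u,y)$. For each state $y$, choose one pair in $\mathcal A$ whose first component extends $(u,y)$, and let $\Phi_y$ be $\delta^{-j}$ times its value of $\Phi$. The levels after $j$ contribute at most $2C_1\delta^{j+1}$ in norm to $z(x)$.

Let $(x,s)\in\mathcal A$ be any pair with $x$ extending $(u,y)$. Apply (iii) from the pair chosen for $y$ to $(x,s)$, and then from $(x,s)$ to the pair chosen for $y'$. This gives

$$\Phi_{y'}-\Phi_y\ge\langle g(x,s),v(y')-v(y)\rangle-\omega.\tag{6.6}$$

Let $y_0=(\sigma,\mathbf 0)$, $y_N=(\sigma,(N,\dots,N))$ and $y_*=(\sigma,*)$. The vector $v(y_*)-v(y_0)$ is $\sigma/\theta$ times the vector in (6.3), and has norm at least one. By regularity, (6.4) and (6.6),

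$$\Phi_{y_*}-\Phi_{y_0}\ge1/2-\omega.$$

Next, $v(y_N)-v(y_*)=-\sigma o_j/\theta$. Using the pair that attains $K(u,\sigma)$ in (6.6) gives $\Phi_{y_N}-\Phi_{y_*}\ge-K(u,\sigma)/\theta-\omega$. Hence

$$K(u,\sigma)/\theta\ge1/2-2\omega+\Phi_{y_0}-\Phi_{y_N}.\tag{6.7}$$

Finally, $v(y_0)-v(y_N)=-\sigma\sum_l[\iota']_l$, where the sum is over the links of $j$. By (6.1), this vector lies in $\mathcal V_j(x)$ when $x_j=y_N$, because $\iota'\perp\iota''$. So $\Phi_{y_0}-\Phi_{y_N}\ge-\omega$. We conclude that $K(u,\sigma)\ge\theta/4$ at every regular prefix.

*Step 6: slopes double at sound prefixes.* Let $u$ be sound. Let $y=(\sigma,\mathbf k)$, and obtain $y'$ by lowering one position $k_l\ge1$ by one. Then

$$v(y')-v(y)=\sigma[w_{k_l-1}-w_{k_l}]_l.$$

If $l$ has no target, then (6.1), (6.4) and (6.6) give $\Phi_{y'}-\Phi_y\ge-\omega$. In this case we put $K_l(\mathbf k)=0$.

Suppose that $l$ has target $j'$. Let $\sigma'$ be the sign of $-\sigma c(k_l)$, with $\sigma'=1$ if $c(k_l)=0$. Let $K_l(\mathbf k)$ be the maximum of $K(u',\sigma')$ over the regular prefixes $u'$ at level $j'$ that extend $(u,y)$. Such prefixes exist by soundness, and $K_l(\mathbf k)>0$ by Step 5.

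For a maximizing $u'$, take $x\in A$ extending $(u',(\sigma',*))$ for which $j'$ is not exceptional. By (6.1) and (6.2),

$$v(y')-v(y)\in\theta|c(k_l)|\,\sigma'o_{j'}+\mathcal V_{j'}(x).$$

By (6.4), we can choose $s$ so that the component in $\mathcal V_{j'}(x)$ contributes a nonnegative amount to (6.6). For both kinds of link we therefore have

$$\Phi_{y'}-\Phi_y\ge\theta|c(k_l)|K_l(\mathbf k)-\omega.$$

Every line of the grid $\{0,\dots,N\}^J$ in direction $l$ is part of a decreasing lattice path with $JN$ steps from $(N,\dots,N)$ to $\mathbf 0$. Sum the last inequality along this path, and drop the nonnegative terms from steps outside the line. Substitute in (6.7), using $(JN+2)\omega\le1/2$. Averaging over all lines and directions gives

$$K(u,\sigma)\ge\frac{\theta^2}{J(N+1)^{J-1}}\sum_{\mathbf k}\sum_l|c(k_l)|K_l(\mathbf k).$$

Put $Z_j=K(x_{<j},\sigma_j)$, and let $\mathcal F_j$ be generated by $(x_{<j},\sigma_j)$. If $(\sigma,\mathbf k)$ is rich, then for each edge $j\to j'$ both signs $\sigma'$ occur among its links with $|c(k_l)|\ge c_*$. The inner sum above is then at least $c_*\sum_{j':j\to j'}Z_{j'}$ for every $x\in A$ extending $(u,(\sigma,\mathbf k))$.

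Balance gives $P(x_j=(\sigma,\mathbf k)\,|\,u,\sigma_j=\sigma)\le4(N+1)^{-J}$. Also, $\theta^2c_*(N+1)/(4J)\ge\theta^3\sqrt m/(8J)\ge2$. Consequently

$$Z_j\ge2\,\mathrm E\Big(I_j\sum_{j':\,j\to j'}Z_{j'}\,\Big|\,\mathcal F_j\Big),\qquad Z_j\ge\frac\theta4\,\mathrm E(I_j\,|\,\mathcal F_j).\tag{6.8}$$

Both inequalities also hold at prefixes that are not sound, since there $I_j=0$ and $Z_j\ge0$.

*Step 7: conclusion.* Let $T_{j,t}$ count the paths with $t$ vertices that start at $j$ and have all indicators equal to one. For $j'>j$, we have $\mathcal F_j\subset\mathcal F_{j'}$, and $I_j$ is $\mathcal F_{j'}$-measurable. Induction in (6.8) gives

$$Z_j\ge(\theta/4)\,2^{t-1}\,\mathrm E(T_{j,t}\,|\,\mathcal F_j).$$

Take $t=\lceil L^{a'}\rceil$, sum over $j$, and use (6.5). We obtain $L\exp(L^a)\ge\theta\,2^{L^{a'}}/16$. This is false for large $L$. □

The last lemma is a standard linearization, proved here in the uniform form that we need. Let $h^*=\sum_kX^{(k)}\alpha_k(U)$. We use three standard facts about splines [3], whose constants do not depend on $p$:

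- each $\alpha_k$ satisfying (A1) is within $Cb_n^{-r}$ of a spline in supremum norm;
- $\|h_k\|_\infty\le C\sqrt q\,\|h_k\|_{L_2}$;
- $\|\boldsymbol\gamma_k\|_2$ has exact order $\sqrt q\,\|h_k\|_{L_2}$.

By the first fact, there is an $h^0\in V_S$ with $\max_k\|h_k^0-\alpha_k\|_\infty\le C\epsilon_n$. Put $\psi^0_i=\tau-I(e_i<0)$.

**Lemma 6.4** *Assume (A1)–(A4), in either case. Then*

$$\sup_{0\ne h\in V}\big|\,\|h\|_n^2/\mathrm Eh^2-1\big|=o_p(1).$$

*Moreover, for any such $h^0$ and any fixed $R$,*

$$\sup\big\|\Pi\{\psi-\psi^0+f_0(h-h^*)\}\big\|_n=o_p(\epsilon_n).\tag{6.9}$$

*The supremum is over $h\in V$ with $\|h-h^0\|_n\le R\epsilon_n$ and over all scores $\psi$ at $h$.*

**Proof of Lemma 6.4.** In this proof constants may depend on $p$ and $R$. Put $\delta_n=q/\sqrt n$, which tends to zero polynomially.

On $V$ we have $\|h\|_\infty^2\le Cq\,\mathrm Eh^2$. So the empirical Gram matrix of an orthonormal basis has expected squared Frobenius distance $O(q^2/n)$ from the identity. This proves the first assertion. We now condition on a design for which the two norms are within a factor two of each other.

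Let $\Delta_i=(h-h^*)(U_i,\mathbf X_i)$. Then $\|\Delta\|_n\le C\epsilon_n$ and $\max_i|\Delta_i|\le C\delta_n$. Take an $n^{-2}$-net of these vectors in maximum norm, and a $1/2$-net of the empirical unit sphere of $V$. Both have at most $\exp(Cq\log n)$ points. If $\Delta'$ approximates $\Delta$ and $v$ belongs to the second net, then

$$\langle v,\psi-\psi^0\rangle_n\le\frac1n\sum_iv_i\Big\{I(e_i<0)-I\big(e_i<\Delta_i'-2n^{-2}\mathrm{sign}(v_i)\big)\Big\}.$$

By (A4), the right side has mean $-f_0\langle v,\Delta\rangle_n+o(\epsilon_n)$, uniformly, and variance at most $C\delta_n/n$. Its summands are bounded by $C\sqrt q/n$. By Bernstein's inequality and a union bound, its deviations over both nets are

$$O_p\big(\epsilon_n\{(\delta_n\log n)^{1/2}+\delta_n\log n\}\big)=o_p(\epsilon_n).$$

The norm of an element of $V$ is at most twice its largest inner product with a point of the second net. This proves (6.9). □

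**Proof of Theorem 4.1.** Apply Lemma 6.3 with an exponent $a_1\in(a,1)$. Take $\varepsilon_0$ so small that $\Sigma=(MM^\top)^{-1}$ has eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $L$ be the largest power of two with $2p'\le p$, so that $L\ge p/(4p_1)$. Put $\beta(x)=Mz(x)$.

*The covariates.* We first construct a bounded centered vector $\mathbf Z$ with covariance $\Sigma$, using the classical arcsine identity for Gaussian signs. The correlation matrix of $\Sigma$ is $I+\Gamma$, with $\|\Gamma\|\le1/2$. The operator norm is submultiplicative under entrywise products, so the matrix with entries $\sin(\pi\Gamma_{kl}/2)$ has norm at most $\sinh(\pi/4)<1$.

Adding $I$ to this matrix therefore gives a Gaussian correlation matrix. Let $\mathbf Z$ consist of the signs of the corresponding Gaussian vector, the $k$th multiplied by $\Sigma_{kk}^{1/2}$. Let $U$ be uniform and independent of $\mathbf Z$. In both cases below, the intercept is zero and $\mathbf Z$ has the constant coefficient vector $\beta(x)$. Independent random signs with zero coefficients bring the number of covariates up to $p$.

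*The linear case.* Draw $x$ uniformly, take $h^0=h^*$, and put

$$\mu=\sqrt{\tau(1-\tau)},\qquad\xi=\frac1{\mu\sqrt n}\,\Sigma^{-1}\sum_i\psi_i^0\mathbf Z_i,\qquad s=s(\xi).$$

By the Lindeberg theorem, the conditional law of $(x,s)$ given the design converges in probability to $\pi$.

*The spline case.* Let $\phi_0$ be smooth, compactly supported in $(0,1)$, and orthogonal to the polynomials of degree at most $d$, with $\|\phi_0\|_\infty=1$. A scaled $(d+1)$th derivative of a bump function has these properties. Let $\phi$ repeat $\phi_0$, rescaled horizontally, on each knot interval. Then $\phi$ is orthogonal to every spline.

Include $p'$ further covariates $W_k\in\{\pm1\}$. They are conditionally independent given $(U,\mathbf Z)$, with

$$\mathrm E(W_k\,|\,U,\mathbf Z)=p^{-2}\phi(U)Z^{(k)}.$$

Draw $(x,s)$ from $\pi$, and give $W_k$ the coefficient $1/2+c_2\epsilon_ns_k\phi$. A small $c_2>0$, independent of $p$, ensures (A1). Put

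$$h^0=\mathbf Z^\top\beta(x)+\tfrac12\sum_kW_k,\qquad\mu=f_0c_2p^{-2}\|\phi_0\|_{L_2}^2,\qquad\xi=s.$$

The conditional density of $U$ is proportional to $\prod_k(1+p^{-2}\phi(u)Z^{(k)}W_k)$. The conditional second moment matrix differs from $\mathrm{diag}(1,\Sigma,I)$ by $O(1/p)$ in operator norm. Hence (A2) and (A3) hold for large $p$. Assumption (A5) holds in both cases because the finite set $\{\beta(x)\}$ does not depend on $n$. We let $\mathcal M_n$ be the family of all models just described.

*The score at a successful fit.* Call the event in (4.1) success. By the subdifferential sum rule [13, Theorem 23.8], there is a score $\psi$ at $\hat h$ such that

$$\lambda\{\Omega(h)-\Omega(\hat h)\}\ge\langle\psi,h-\hat h\rangle_n\qquad\text{for all }h\in V.\tag{6.10}$$

Let $\bar\beta$ contain the integrals of the fitted coefficient functions of $\mathbf Z$, and put

$$b=\frac{f_0(\beta(x)-\bar\beta)}{\mu\epsilon_n}.$$

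On success, $b$ vanishes wherever $\beta(x)$ does, and $\|b\|_2\le f_0\exp(p^a)/\mu$. We claim that, on success,

$$\frac1n\sum_i\psi_i\mathbf Z_i=\mu\epsilon_n\Sigma(\xi+b)+o_p(\epsilon_n),\qquad\|\Pi\psi\|_n=o_p(1).\tag{6.11}$$

The second statement follows from (6.9) and $\|\Pi\psi^0\|_n=O_p(\epsilon_n)$.

For the first, regard $\hat h$ as a fixed function. The population inner product of $\mathbf Z$ with $\hat h-h^0$ is $\Sigma(\bar\beta-\beta(x))$. The terms involving $W_k$ vanish because $\phi$ is orthogonal to splines. By Lemma 6.4 and polarization, the empirical inner product differs from this by $o_p(\epsilon_n)$. With (6.9), this proves the claim in the linear case.

In the spline case, $n^{-1}\sum_i\psi^0_i\mathbf Z_i=O_p(n^{-1/2})=o_p(\epsilon_n)$. Moreover,

$$f_0\,\mathrm E\{\mathbf Z(h^*-h^0)\}=\mu\epsilon_n\Sigma s,$$

and the empirical version has error $O_p(\epsilon_nn^{-1/2})$. This proves (6.11).

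*Applying Lemma 6.3.* The number of models does not depend on $n$. We can therefore choose deterministic $\eta_n\to0$ such that, outside an event of probability $o(1)$, three statements hold on success:

- the remainder in (6.11) is at most $\eta_n\epsilon_n$;
- $\|\Pi\psi\|_n\le\eta_n$;
- $\|\hat h-h^0\|_n\le R\epsilon_n$, for a constant $R$ depending on $p$.

Let $\mathcal E$ be the event that success occurs, these statements hold, and $\|\xi\|_2\le p$. For large $p$, the last condition fails with limiting probability at most $e^{-p}$.

Condition on the design and the randomization, so that the list is fixed. For a listed penalty $\Omega$, let $\mathcal A_\Omega$ contain the pairs $(x,s)$ that occur with positive conditional probability together with $\mathcal E$ and the choice of $\Omega$. For each pair, select one such outcome and define

$$\Phi(x,s)=\frac{2\,\Omega(\hat h)}{\mu\epsilon_n},\qquad g(x,s)=\frac2\lambda M^{-1}(\xi+b).$$

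We verify the three conditions of Lemma 6.3. Condition (i) holds for large $p$, since $\|g\|_2\le Cp^2\exp(p^a)\le\exp(L^{a_1})$. If $\beta_k(x)=0$, then $(Mg)_k=2\xi_k/\lambda$, which gives (ii).

For (iii), apply (6.10) with $h$ equal to the fit selected for $(x',s')$. The two fits differ by $\mathbf Z^\top(\beta(x')-\beta(x))$ plus an element of $V$ of empirical norm at most $2R\epsilon_n$. Since $\Sigma=M^{-\top}M^{-1}$, (6.11) gives

$$\Phi(x',s')-\Phi(x,s)\ge\langle g(x,s),z(x')-z(x)\rangle-O(\eta_n).$$

The last term is smaller than $\varrho$ for large $n$.

Thus $\pi(\mathcal A_\Omega)\le2e^{-c_1L}$ for every listed $\Omega$. The conditional law of $(x,s)$ is $\pi$, or converges to $\pi$ on a fixed finite set. Summing over the list and removing the conditioning bounds the success probability, averaged over $\mathcal M_n$, by

$$2^{B+1}e^{-c_1p/(4p_1)}+e^{-p}+o(1).$$

Choose $c>0$ small in terms of $c_1/p_1$. For $B\le cp$ and large $p$, the limit is at most $2^{-cp}$. The minimum over $\mathcal M_n$ does not exceed the average. □

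**Proof of Theorem 4.2.** All statements below hold with probability tending to one, and the constants do not depend on $p$.

*Localization.* Given the design, $n\|\Pi\psi^0\|_n^2$ has mean at most $(p+1)q/4$ and variance $O(pq)$. Since $q\to\infty$, it follows that $\|\Pi\psi^0\|_n\le\sqrt{p+1}\,\epsilon_n$. Also $\|h^*-h^0\|_\infty\le Cp\epsilon_n$. By (6.9), there is a constant $C_0$ such that, for each fixed $R$,

$$\|\Pi\psi+f_0(h-h^0)\|_n\le C_0p\epsilon_n\qquad\text{whenever }\|h-h^0\|_n\le R\epsilon_n.\tag{6.12}$$

Let $T\supset S$, and suppose that $h\in V_T$ has a score with $\|\Pi_T\psi\|_n\le\Lambda\epsilon_n$, where $\Lambda$ does not depend on $n$. Then

$$\|h-h^0\|_n\le(\Lambda+2C_0p)\epsilon_n/f_0,\qquad\|(\Pi-\Pi_T)\psi\|_n\le C_0p\epsilon_n.\tag{6.13}$$

Indeed, suppose that the first bound fails. Let $v$ be the unit vector from $h^0$ towards $h$, and let $\psi'$ be a score at the point of that segment where the bound is an equality. Monotonicity of subgradients gives $\langle\psi',v\rangle_n\ge\langle\psi,v\rangle_n\ge-\Lambda\epsilon_n$. But (6.12) gives $\langle\psi',v\rangle_n\le-(\Lambda+C_0p)\epsilon_n$, a contradiction. The second bound now follows from (6.12).

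*Angles between submodels.* By (A3) and Lemma 6.4,

$$\kappa^{-2}\sum_k\|h_k\|_n^2\le\|h\|_n^2\le\kappa^2\sum_k\|h_k\|_n^2.\tag{6.14}$$

We use the argument behind Wielandt's inequality. Let $v\in V_S$ and $w\in V_T$ be unit vectors orthogonal to $V_{S\cap T}$. Then $\|v\pm w\|_n$ is the distance from $v\pm w$ to $V_{S\cap T}$. Outside $(S\cap T)\cup\{0\}$, the components of $v+w$ and $v-w$ have the same norms. Hence $\|v+w\|_n^2\le\kappa^4\|v-w\|_n^2$, that is,

$$\langle v,w\rangle_n\le\chi:=\frac{\kappa^4-1}{\kappa^4+1}.\tag{6.15}$$

In each part we use the primal-dual witness argument [17]. We solve the problem restricted to $S$, with solution $\bar h$ and certifying score $\psi$. We then show that every omitted group that is not already forbidden satisfies its dual inequality strictly. Adding

$$\mathcal L_n(h)\ge\mathcal L_n(\bar h)-\langle\psi,h-\bar h\rangle_n$$

to the penalty shows that every minimizer sets those groups to zero, and so solves the restricted problem. The error bound follows from (6.13), and $\hat S=S$ follows from (A5).

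*(a)* Apply (6.13) to the unpenalized fit, with $T=\{1,\dots,p\}$ and $\Lambda=0$. For $k\notin S$, it gives $\|\tilde{\boldsymbol\gamma}_k\|_2\le Cp\sqrt q\,\epsilon_n=o(\lambda_n)$. For $k\in S$, the norm $\|\tilde{\boldsymbol\gamma}_k\|_2$ diverges. Thus $\nu_k=\lambda_nI(k\notin S)$, and rounding has no effect.

The restricted fit has a score with $\Pi_S\psi=0$. By (6.13), for $k\notin S$,

$$|\langle\psi,X^{(k)}h_k\rangle_n|\le Cp\epsilon_n\|h_k\|_n=o(\lambda_n)\|\boldsymbol\gamma_k\|_2.$$

This is the strict dual inequality.

*(b)* By (a), $\tilde S=S$. Take $\Lambda_1=C_0\sqrt p/(\chi\kappa)$. The restricted score is orthogonal to $V_\emptyset$ and has $N_k(\psi)\le\Lambda_1\epsilon_n$ for $k\in S$. By (6.14),

$$\|\Pi_S\psi\|_n\le\kappa\sqrt p\,\Lambda_1\epsilon_n.$$

Then (6.13) and (6.15) give $\|\Pi_{S^c}\psi\|_n\le2\chi\kappa\sqrt p\,\Lambda_1\epsilon_n$. Using (6.14) once more,

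$$\sum_{k\in S^c}N_k(\psi)^2\le4\chi^2\kappa^4p\,\Lambda_1^2\epsilon_n^2\le\vartheta p\,\Lambda_1^2\epsilon_n^2.$$

Hence $|F|\le\vartheta p$. The groups in $F$ are forbidden, and the other omitted groups satisfy the strict inequality by the definition of $F$.

*(c)* Take $\eta_0=(1-\chi^2)/4$ and $\Lambda_2=C_0p\,\eta_0^{-(p+1)/2}$. Regard the $h^T$ as the variables, and restrict the problem to $T\subset S$. The certifying score satisfies

$$\|\Pi_T\psi\|_n^2\le\Lambda_2^2\epsilon_n^2(1-\eta_0^{|T|})\qquad\text{for all }T\subset S.$$

Now let $T\not\subset S$, and put $A=S\cap T$. By (6.13) and (6.15),

$$\|\Pi_T\psi\|_n^2\le\|\Pi_A\psi\|_n^2+\big(\chi\|(\Pi_S-\Pi_A)\psi\|_n+C_0p\epsilon_n\big)^2.$$

The elementary inequality $(\chi x+y)^2\le(1-2\eta_0)x^2+y^2/(2\eta_0)$ bounds the right side by

$$2\eta_0\|\Pi_A\psi\|_n^2+(1-2\eta_0)\|\Pi_S\psi\|_n^2+\frac{(C_0p\epsilon_n)^2}{2\eta_0}\le\Lambda_2^2\epsilon_n^2\Big(1-2\eta_0^{|A|+1}+\frac{\eta_0^p}2\Big).$$

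Since $|A|+1\le|T|\le p$, this is strictly smaller than $\Lambda_2^2\epsilon_n^2(1-\eta_0^{|T|})$, which is the strict dual inequality. Finally, (6.13) with $\Lambda=\Lambda_2$ gives the constant $e^{Cp}$. □
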